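# Sample-size thresholds for hierarchical heterogeneity analysis with many sub-subgroups and feature-dependent membership

Claude

*Autonomous unpublished manuscript*

Fusion-based heterogeneity analysis treats subgroup membership as an unknown partition, which may be related to the features in any way. We study how many subjects are then needed to determine the number of subgroups and their regression coefficients. Each known rough subgroup contains at most $K$ sub-subgroups, of proportion at least $1/(2K)$, whose sparse coefficient vectors are at least $d$ apart and have norm at most $Kd$. Errors are Gaussian with known variance $\sigma^2$. There are at least $K$ features, with bounded marginal densities and first moments, and the sparsity and dimension satisfy a mild growth restriction.

For fixed $\kappa>0$ and $K\to\infty$, the logarithm of the minimax sample size is $(2+o(1))K\log(K\sigma^2/d^2)$ when $d/\sigma\le K^{1/2-\kappa}$. It is of order $(K^2\sigma/d)^{2/3}$ when $K^{1/2+\kappa}\le d/\sigma\le K^2/(\log K)^{3/2}$. The separation needed for a polynomial sample size is therefore of order $\sigma K^2/(\log K)^{3/2}$. With independent membership and standard Gaussian features, order $\sigma$ is enough. The lower bounds hold even if the important features are known. The estimator attaining the upper bounds uses exhaustive search.

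**KEYWORDS**
heterogeneity analysis, hierarchy, minimax sample size, number of subgroups, prior information

## 1 | INTRODUCTION

Patients with the same cancer can differ in how molecular features relate to an outcome. Supervised heterogeneity analysis describes such differences by giving each latent subgroup its own regression. Its first output is the number of subgroups, and the interpretation of everything else depends on that number.

Two formulations are in common use. Finite mixtures of regressions draw the labels independently of the features.[1,2] Penalized fusion leaves the partition unrestricted and estimates the number of subgroups from the data.[3,4] Hennig[5] discusses identifiability in both random-label and fixed-partition models. An unrestricted partition is attractive in cancer studies, because gene expression is itself related to subtype.

Han et al[6] developed a sparse hierarchical fusion method. Imaging data define known rough subgroups, omics data refine them, and a gene list mined from the literature guides selection. Their theorem lets the number of sub-subgroups grow almost as fast as the smallest sub-subgroup size, and lets the separation between coefficient vectors tend to zero. However, it asserts that a good local minimizer exists. It does not say when the data contain enough information to identify the structure.

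For related models, much is known about this question.

- Minimax rates for one-dimensional mixtures are given by Heinrich and Kahn[7] and by Wu and Yang.[8]
- For $K$ spherical Gaussians, Regev and Vijayaraghavan[9] showed that separation of order $\sqrt{\log K}$ is the threshold for a polynomial sample size.
- Mixtures of many regressions with independent labels have been studied extensively.[10–12] Candocia et al[13] consider a model in which each regression has its own Gaussian cluster of features.
- The closest result with unrestricted structure is that of Diakonikolas et al.[14] If a fraction $1/K$ of the data follows a regression with Gaussian features and the rest is arbitrary, the best list-decoding error is $\sigma K$, up to logarithms.

In our problem, every subject follows one of $K$ regressions, but any subgroup may be selected on its features. To our knowledge, the dependence of the sample size on $K$ and on the separation has not been determined in this setting.

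In this article, we determine it for Gaussian errors with known variance and features with bounded marginal densities. Let $a=d/\sigma$, and let $T^*$ be the minimax number of subjects in a rough subgroup. Under the conditions and growth restrictions of Section 3,

$$
\log T^*=\begin{cases}(2+o(1))\,K\log(K/a^2), & a\le K^{1/2-\kappa},\\[2pt] \Theta\big((K^2/a)^{2/3}\big), & K^{1/2+\kappa}\le a\le K^2/(\log K)^{3/2}.\end{cases}
$$

Our results have three consequences in this setting. First, at constant separation, $T$ subjects support $(\frac12+o(1))\log T/\log\log T$ sub-subgroups and no more. Second, polynomially many sub-subgroups require a separation that is almost quadratic in their number. A known rough partition eases both limits, whereas a correct gene list eases neither. Third, a superpolynomial cost already appears when the membership probabilities vary by a relative amount of order $K^{-1/2}$.

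## 2 | METHODS

### 2.1 | Data and model setting

There are $K_1$ known rough subgroups, each with $T$ subjects, and all subjects are independent. Within a rough subgroup, whose index we suppress, we observe identically distributed copies of $(W,Y)$. Here $W=(X,Z)\in\mathbb R^{q+p}$ collects the imaging and omics features, and

$$
Y=X^\top\xi+Z^\top\alpha_L+\epsilon=W^\top\theta_L+\epsilon,\qquad \theta_k=(\xi,\alpha_k). \tag{1}
$$

The label $L$ is unobserved. The error $\epsilon\sim N(0,\sigma^2)$ is independent of $(W,L)$, and $\sigma$ is known. The distribution of $W$ is unknown. The membership probabilities $\Pr(L=k\mid W)$ are arbitrary unknown measurable functions.

We call a set of coefficient vectors *admissible* if:

- it has between $1$ and $K$ elements, which share the same $\xi$;
- each $\alpha_k$ has at most $s$ nonzero entries, and $\|\theta_k\|_2\le B$;
- its elements are at least $d$ apart.

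The aim is to estimate the true set, including its cardinality, to accuracy $\delta$.

### 2.2 | Estimation without labels

Rescale $Y$ so that $\sigma=1$. Let $\mathcal N$ be a finite family of admissible sets such that every admissible set can be matched, element by element and within distance $\rho$, to a member of $\mathcal N$. By partitioning the sparse vectors into cells of diameter $\rho$, we can arrange that

$$
|\mathcal N|\le K\{p^s(1+4B/\rho)^{q+s}\}^K. \tag{2}
$$

**Step 1: Isolating one coefficient vector.** Consider a triple $(\theta,A,A')$ with $A,A'\in\mathcal N$, $\theta\in A$ and $\operatorname{dist}(\theta,A')\ge\delta/2$. List the elements of $A\setminus\{\theta\}$ and of $A'$ as $\theta^{(l)}$. For a feature vector $w$ and a tuning parameter $\lambda>0$, put

$$
x_l=(\theta^{(l)}-\theta)^\top w,\qquad \omega_l=\frac{\pi}{2\max\{\lambda,|x_l|\}},\qquad \Omega=\sum_l\omega_l,
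$$

$$
g(x)=\prod_l\sin\{\omega_l(|x_l|-\operatorname{sgn}(x_l)x)\}.
$$

Expanding the product gives $g(x)=\sum_jc_je^{\mathrm i\nu_jx}$ with $\sum_j|c_j|\le1$ and $|\nu_j|\le\Omega$. Define

$$
\psi(y,w)=\operatorname{Re}\sum_jc_j\,e^{(\nu_j^2-\Omega^2)/2}\,e^{\mathrm i\nu_j(y-\theta^\top w)}.
$$

Then $|\psi|\le1$ and $\mathrm E\,\psi(\theta^\top w+x+\epsilon,w)=e^{-\Omega^2/2}g(x)$. A subject with coefficient $\theta^{(l)}$ therefore contributes conditional mean zero. A subject with coefficient $\theta$ contributes

$$
\tau(w)=e^{-\Omega^2/2}g(0)\ge\exp\Big\{-\frac{\Omega^2}{2}-\sum_l\log_+\frac{\lambda}{|x_l|}\Big\}, \tag{3}
$$

where we used $\sin(\pi t/2)\ge t$ on $[0,1]$.

**Step 2: Choosing the smallest adequate set.** Accept $A'\in\mathcal N$ if the sample mean of $\psi$ is at most $2\gamma$ for every triple ending in $A'$. The estimate $\widehat A$ is an accepted set of smallest cardinality. The values of $\lambda,\gamma,\rho$ are given in Sections S2 and S3.

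*Remark 1.* Removing labels by multiplying residuals is the idea behind generalized principal component analysis.[15] Trigonometric interpolants with frequencies adapted to the nodes are used in super-resolution.[16] Here they keep $\psi$ bounded and make distant sub-subgroups inexpensive to remove.

### 2.3 | Computation

Step 2 searches all of $\mathcal N$, and the procedure uses $K,d,s,B$ and the design constant below. Its purpose is to establish what the data permit. We do not claim polynomial running time. The lower bounds apply to all estimators, whatever their cost.

## 3 | STATISTICAL PROPERTIES

Throughout, $K\ge2$ and $a=d/\sigma$. We impose the following conditions in every rough subgroup.

**Condition 1.** For a constant $C_0\ge1$ and every $j$, the orthogonal projection of $W$ on any $j$-dimensional subspace has density at most $C_0^j$. Also, $\mathrm E|v^\top W|\le C_0\|v\|_2$ for all $v$.

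**Condition 2.** The true set of coefficient vectors is admissible.

**Condition 3.** Every sub-subgroup has probability at least $1/(2K)$.

Condition 1 holds for centered Gaussian features whose covariance eigenvalues are bounded away from zero and infinity. It also holds for independent standardized features with densities bounded by a constant $M_0$, since every $j$-dimensional projection then has density at most $(CM_0)^j$.[17] Condition 3 corresponds to the usual balance assumption.

**Theorem 1.** *Suppose that Conditions 1–3 hold. Fix $\kappa\in(0,1/2)$, $0<\delta\le\min\{d/4,\sigma\}$ and $0<\eta\le1/2$. Put $\Lambda=\log\{pK_1(B+\sigma)/(\delta\eta)\}$ and*

$$
\Psi=\begin{cases}(2K-2)\log(K^{1+\kappa}/a^2), & a\le K^{1/2},\\ C\{(K^2/a)^{2/3}+\log K\}, & a\ge K^{1/2+\kappa},\end{cases}
$$

*where $C$ depends only on $\kappa$ and $C_0$. If*

$$
T\ge Ce^{\Psi}(\sigma/\delta)^2(q+s)\Lambda,
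$$

*then, with probability at least $1-\eta$, the following hold in all rough subgroups.*

1. *(Subgroup number) The cardinality of $\widehat A$ is correct.*
2. *(Estimation) After relabeling, $\max_k\|\widehat\theta_k-\theta_k\|_2\le\delta$.*
3. *(Feature selection) If all nonzero coefficients exceed $2\delta$ in absolute value, thresholding at $\delta$ recovers the support of every sub-subgroup.*

Intermediate values of $a$ are covered by applying the first case with a smaller $d$. The next theorem gives matching lower bounds for the two cases.

**Theorem 2.** *Let $K\to\infty$, $s\ge2$, $p\ge K$ and $B\ge Kd$. Let the features be independent and either all $N(0,1)$ or all uniform on $[-\sqrt3,\sqrt3]$. Suppose that one of the following holds:*

1. *$a\le K^{1/2-\kappa}$ and $\log T\le(2-\kappa)K\log(K/a^2)$, for a fixed $\kappa\in(0,1/2)$;*
2. *$K^2/a\to\infty$ and $\log T\le c\min\{K,(K^2/a)^{2/3}\}$, for a small absolute constant $c>0$.*

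*Then there are laws $P_1$ and $P_0$ of $(W,Y)$, satisfying (1) and Conditions 2 and 3, such that*

$$
\operatorname{TV}(P_1^{\otimes T},P_0^{\otimes T})\to0.
$$

*Under $P_1$ there are $K$ sub-subgroups of equal probability. Under $P_0$ there are $K-1$, with probabilities in $[1/(2K),3/(2K)]$. Both laws have the same set of important features, and all nonzero coefficients are at least $d$ in absolute value.*

Take $K_1=1$, $B=Kd$ and $\delta=\min\{d/4,\sigma\}$. Let $T^*$ be the least $T$ for which some estimator achieves conclusions 1 and 2 of Theorem 1 with probability at least $3/4$, uniformly under Conditions 1–3.

**Corollary 1.** *Let $K\to\infty$, $s\ge2$ and $p\ge K$. Fix $\kappa\in(0,1/2)$ and write $E=(q+s)\log p$.*

1. *If $a\le K^{1/2-\kappa}$ and $\log E=o(K\log K)$, then $\log T^*=(2+o(1))K\log(K/a^2)$.*
2. *If $K^{1/2+\kappa}\le a\le K^2/(\log K)^{3/2}$ and $\log E=O((K^2/a)^{2/3})$, then $\log T^*\asymp(K^2/a)^{2/3}$.*
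3. *If $E$ and $a$ are at most polynomial in $K$, then $T^*$ is at most polynomial in $K$ if and only if $a\gtrsim K^2/(\log K)^{3/2}$.*

We can also solve for $K$ or $d$. Say that *recovery is possible* if conclusions 1 and 2 can be achieved in all rough subgroups, with $\delta=o(\min\{d,\sigma\})$ and probability tending to one, uniformly under Conditions 1–3.

**Corollary 2.** *Let $T\to\infty$, $s\ge2$, $p\ge K$, $B=Kd$ and $(q+s)\log(pK_1)=T^{o(1)}$. Fix $\kappa\in(0,1/2)$.*

1. *Let $d/\sigma$ be constant. Recovery is possible if $K\le(\frac12-\kappa)\log T/\log\log T$. It is impossible if $K\ge(\frac12+\kappa)\log T/\log\log T$.*
2. *There are $c,C>0$, depending on $\kappa$ and $C_0$, with the following property. Let $(\log T)^{1+\kappa}\le K\le T^c$ and $d=A_0\sigma K^2/(\log T)^{3/2}$ for a constant $A_0$. Recovery is possible if $A_0\ge C$ and impossible if $A_0\le c$.*

These results distinguish the roles of the two kinds of external information used by Han et al.[6] If $K_2$ sub-subgroups are divided evenly among the known rough subgroups, then $K=K_2/K_1$. Thus $K_1$ divides the leading factor of the exponent in Corollary 1(1), and $K_1^2$ divides the critical separation in Corollary 2(2). A gene list leaves these thresholds unchanged, because one list is exactly correct for both laws in Theorem 2.

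*Remark 2.* Conditioning on the features and labels gives a fixed design and a fixed partition. An estimator that was uniformly consistent over the typical such realizations would be consistent in model (1), so Theorem 2 also limits fixed-partition methods. There is no conflict with theorems on the existence of a good local minimizer, since they give no rule for choosing it.

The last theorem shows that the cost comes from dependence between labels and features, and that slight dependence is enough to make it superpolynomial.

**Theorem 3.** *Let $W\sim N(0,I)$.*

1. *Suppose that $L$ is independent of $W$ and Conditions 2 and 3 hold. With $\delta,\eta,\Lambda$ as in Theorem 1, some estimator achieves its conclusions whenever $T\ge C(8K)^{3+2\sigma^2/\delta^2}(q+s)\Lambda$.*
2. *Let $K\to\infty$, $d=\sigma$, $s\ge2$, $p\ge K$ and $B\ge2d$. There are laws $P_1,P_0$ satisfying (1) and Conditions 2 and 3 such that $\operatorname{TV}(P_1^{\otimes T},P_0^{\otimes T})\to0$ for $T\le e^{c\sqrt K}$. Under $P_1$, the label is uniform on $K$ values and independent of $W$. Under $P_0$, it takes $K-1$ values, and $|K\Pr(L=k\mid W=w)-1|\le20/\sqrt K$ for all $k$ and $w$.*

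Here $c$ and $C$ are absolute constants. All proofs are in the Supporting Information.

## 4 | DISCUSSION

The two regimes arise from different mechanisms. At small separation, nearly all $K$ regressions can help to conceal one sub-subgroup. Their weights and slight changes in their coefficients together match almost $2K$ conditional moments.

At large separation, concealment requires unusual feature values. To hide a sub-subgroup from $e^m$ subjects, on the order of $m$ other conditional means must lie within about $\sigma\sqrt m$ of its own. The largest possible probability of this event is of order $K/(am^{3/2})$ in the relevant range. Equating it with the subgroup proportion $1/K$ gives the exponent $2/3$.

Several questions remain open. We have not found the leading constant in Corollary 1(2), the precise transition near $a=\sqrt K$, or an upper bound matching Theorem 3(2). We do not claim that the joint dependence on $K$ and $(q+s)\log p$ is optimal outside the stated growth restrictions. Unknown error distributions and efficient computation also need further work. Finally, the lower bounds are minimax statements, and a particular population may be much easier.

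## SUPPORTING INFORMATION

We take $\sigma=1$, so that $d=a$, and write $\phi$ for the standard normal density. Constants may change from line to line.

### S1 | Crowding of separated linear forms

**Lemma 1.** *Let $V$ be a set of at most $K$ nonzero vectors such that the points of $V\cup\{0\}$ are at least $a$ apart. Put $N(t)=\#\{v\in V:|v^\top W|\le t\}$ and $u=Kt/a$. Under Condition 1, for every integer $r\ge1$ and all $m>0$,*

$$
\Pr\{N(t)\ge m\}\le C_r\{u/m^2+(u/m)^r\}, \tag{4}
$$

*where $C_r$ depends only on $r$ and $C_0$.*

*Proof.* We may assume $u\le m$. For a $j$-tuple $F$ of vectors, let $\operatorname{vol}(F)$ be the $j$-dimensional volume of its parallelepiped divided by $(a/4)^j$. Set $\operatorname{vol}(\emptyset)=1$. Condition 1 gives

$$
\Pr\{|v^\top W|\le t\text{ for all }v\in F\}\le(8C_0t/a)^j/\operatorname{vol}(F). \tag{5}
$$

Call $F=(v_1,\dots,v_j)$ *reduced* if no subtuple has larger $\operatorname{vol}$. For such $F$, let $\operatorname{Box}(F)$ consist of the vectors within $a/4$ of its span whose projections have the form $\sum t_iv_i$ with all $|t_i|\le1$.

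We first count the points of $V$ in this box. Each $v_i$ is at least $a/4$ from the span of the others. Hence a vector in the span with norm at most $a/4$ has all coefficients in $[-1,1]$. The projections of the points of $V\cap\operatorname{Box}(F)$ are at least $a/2$ apart. The open balls of radius $a/4$ around them, taken within the span, are disjoint and lie in $\{\sum t_iv_i:|t_i|\le2\}$. Comparing volumes gives a constant $A_r$ such that

$$
|V\cap\operatorname{Box}(F)|\le A_r\operatorname{vol}(F),\qquad 1\le j\le r. \tag{6}
$$

Put $c_r=2^{-r-1}/A_r$. Call a $j$-tuple *large* if either $1\le j<r$ and its $\operatorname{vol}$ is at least $c_rm$, or $j=r$ and its $\operatorname{vol}$ is at least $1$.

Fix $S\subset V$ with $|S|\ge m$, and draw $v_1,\dots,v_r$ independently and uniformly from $S$. Choose $I\subset\{1,\dots,r\}$ to maximize $\operatorname{vol}(F_I)$, where $F_I=(v_i)_{i\in I}$. Then $F_I$ is reduced. It is nonempty because single vectors have $\operatorname{vol}\ge4$. If $|I|=r$, it is large.

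Otherwise, every $v_i$ with $i\notin I$ lies in $\operatorname{Box}(F_I)$. Indeed, adding $v_i$ cannot increase $\operatorname{vol}$, which bounds its distance from the span. Exchanging it with a member of $F_I$ cannot increase $\operatorname{vol}$ either, which bounds its coefficients. This exchange argument is the one used for barycentric spanners.[18]

For a fixed nonempty proper $I$, consider the event that $F_I$ is reduced, is not large, and has the first omitted vector in its box. By (6) and independence, this has probability at most $A_rc_rm/|S|\le2^{-r-1}$. Summing over $I$ shows that some subtuple is large with probability at least $1/2$. Therefore, for some $j\le r$, the set $S^j$ contains at least $2^{-r-1}m^j$ large tuples.

Apply this to $S=\{v\in V:|v^\top W|\le t\}$. Markov's inequality and (5) yield

$$
\Pr\{N(t)\ge m\}\le2^{r+1}\Big\{\sum_{j=1}^{r-1}\frac{(8C_0u/m)^j}{c_rm}+(8C_0u/m)^r\Big\}.
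$$

Since $u\le m$, this proves (4). ∎

### S2 | Strength of the isolating statistic

**Lemma 2.** *In the two cases of Theorem 1, put respectively*

$$
F=(K-1)\log(K^{1+\kappa/2}/a^2)+CK,\qquad F=C\{(K^2/a)^{2/3}+\log K\}.
$$

*There is a choice of $\lambda$ such that every triple in Step 1 satisfies $\Pr\{\tau(W)<\delta e^{-F}\}\le1/(4K)$.*

*Proof.* Let $x_0$ correspond to the element of $A'$ nearest to $\theta$. By Condition 1, $|x_0|\ge\delta/(48C_0K)$ except with probability $1/(12K)$. On this event, it contributes at most $\log(CK\lambda/\delta)$ to the sum in (3) whenever $\lambda\ge1$.

There are at most $2K-2$ other nodes. Let $N(t)$ count those with $|x_l|\le t$. All remaining elements of $A'$ are at least $a/2$ from $\theta$. Applying Lemma 1 separately to them and to $A\setminus\{\theta\}$, after subtracting $\theta$, shows that (4) holds for $N(t)$ with a larger constant.

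*Case $a\le K^{1/2}$.* Take $\lambda=\sqrt K$, so that $\Omega^2/2\le5K$. A union bound gives $N(a/(96C_0K^2))=0$ except with probability $1/(12K)$. With $r$ large enough, (4) gives

$$
\Pr\{N(aK^{-\kappa/4})\ge K^{1-\kappa/16}\}\le CK^{-1-\kappa/8}.
$$

This is at most $1/(12K)$ once $K$ exceeds a constant. Outside these events,

$$
\sum_{l\ne0}\log_+\frac{\lambda}{|x_l|}\le(2K-2)\log\frac{K^{1/2+\kappa/4}}{a}+K^{1-\kappa/16}\log(96C_0K^2).
$$

The claim follows from (3). For bounded $K$, the bound $|x_l|\ge a/(96C_0K^2)$ alone suffices after increasing $C$.

*Case $a\ge K^{1/2+\kappa}$.* Put

$$
m=\max\{1,(K^2/a)^{2/3}\},\qquad\lambda=\sqrt m,\qquad t_*=aK^{-\kappa/2}\ge\lambda.
$$

For $i\in\mathbb Z$, let $t_i=2^i\lambda$, $u_i=Kt_i/a$ and $m_i=Dm2^{i/2+|i|/4}$, where $D\ge1$ is a constant. Since $u_i\le2^im^2/K$,

$$
\frac{u_i}{m_i^2}\le\frac{2^{-|i|/2}}{D^2K},\qquad \frac{u_i}{m_i}\le\frac1D\sqrt{\frac{t_i}{a}}.
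$$

Take $r=\lceil4/\kappa\rceil$ and sum (4) over all $i$ with $t_i\le t_*$. For large $D$, we obtain $N(t_i)<m_i$ for all these $i$, except with probability $1/(8K)$. On this event,

$$
\sum_{l\ne0}\log_+\frac{\lambda}{|x_l|}\le\sum_{i\le0}N(t_i)\le Cm,
$$

$$
\frac2\pi\Omega\le\frac{1+N(\lambda)}{\lambda}+\sum_{i\ge1,\ t_i\le t_*}\frac{N(t_i)}{t_{i-1}}+\frac{4K}{t_*}\le C\sqrt m.
$$

The last step uses $K^{1+\kappa/2}/a\le(K^2/a)^{1/3}$, which follows from $a\ge K^{1/2+\kappa}$. Now apply (3). ∎

### S3 | Proof of Theorem 1

Set $\gamma=\delta e^{-F}/(16K)$ and $\rho=\gamma/C_0\le\delta/2$. Let $A^\circ\in\mathcal N$ match the true set within $\rho$. Replace the true coefficients by those of $A^\circ$, keeping the law of $(W,L)$. This changes each $\mathrm E\psi$ by at most $C_0\rho=\gamma$, because $\|\phi(\cdot-x)-\phi(\cdot-x')\|_1\le|x-x'|$.

After this replacement, triples ending in $A^\circ$ have $\mathrm E\psi=0$. By Lemma 2 and Condition 3, triples $(\theta,A^\circ,A')$ have

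$$
\mathrm E\psi=\mathrm E[\mathbb 1\{\theta_L=\theta\}\tau(W)]\ge\Big(\frac1{2K}-\frac1{4K}\Big)\delta e^{-F}=4\gamma.
$$

By Hoeffding's inequality, all sample means in all rough subgroups differ from their expectations by less than $\gamma$, with probability at least $1-\eta$, provided that

$$
T\ge2\gamma^{-2}\log(2K_1K|\mathcal N|^2/\eta). \tag{7}
$$

On that event $A^\circ$ is accepted, and every accepted set contains a point within $\delta/2$ of each element of $A^\circ$. These points are distinct because $\delta\le d/4$. A smallest accepted set therefore has the correct cardinality and error at most $\delta/2+\rho\le\delta$. The feature selection statement follows coordinatewise.

By (2), the right side of (7) is at most $CK^3e^{2F}\delta^{-2}(q+s)(F+\Lambda)$. In the first case, $\delta\le a$ implies $F\le C\Lambda K\log K$. Moreover,

$$
\Psi-2F=\kappa(K-1)\log K-2CK,
$$

which absorbs the remaining factors in $K$. In the second case, they are absorbed by increasing the constant in $\Psi$. ∎

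### S4 | Two moment-matching lemmas

The first lemma is a version of a standard bound.[8]

**Lemma 3.** *Suppose that probability measures $\mu,\mu'$ are supported in a common interval of length $\Delta$, that their moments of order less than the integer $D\ge1$ agree, and that $\Delta^2\le D$. Then*

$$
\chi^2(\mu*\phi,\mu'*\phi)\le4(13\Delta^2/D)^D.
$$

*Proof.* Translate so that $\mu'$ has mean zero. Jensen's inequality gives $\mu'*\phi\ge e^{-\Delta^2/2}\phi$. The Hermite expansion then bounds the divergence by

$$
e^{\Delta^2/2}\sum_{j\ge D}\frac{\{\int x^j\,d(\mu-\mu')\}^2}{j!}\le4e^{3\Delta^2/2}\frac{\Delta^{2D}}{D!}.
$$

Now use $D!\ge(D/e)^D$ and $e^{5/2}<13$. ∎

We also use two standard facts: $\chi^2$ is jointly convex, and $T\chi^2(P_1,P_0)\to0$ implies $\operatorname{TV}(P_1^{\otimes T},P_0^{\otimes T})\to0$.

The next lemma matches almost twice as many moments as there are nodes, while keeping appreciable mass on a node that only one measure uses. The nodes need not be regularly spaced. The tridiagonal commutator in its proof is familiar from the theory of Christoffel–Darboux kernels.[19]

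**Lemma 4.** *Let $x_1,\dots,x_N\in[-R,R]$ be at least $h$ apart, and let $0<|\zeta|\le h/\{4(1+\log N)\}$.*

1. *There are probability measures on $\{x_k\}$ and on $\{x_k+\zeta\}$ whose moments agree through order $2N-2$.*
2. *Let $1\le b<N$ be an integer. At least $b/8$ indices $i$, called good and determined without reference to $\zeta$, have the following property. There are probability measures $\mu$ on $\{x_k\}$ and $\mu'$ on $\{x_k+\zeta:k\ne i\}$ whose moments agree through order $2(N-b)-2$, with*

$$
\mu(\{x_i\})\ge\min\Big\{\frac12,\frac{c|\zeta|hb^4}{N^2R^2}\Big\}.
$$

*The constant $c$ is absolute, and both constructions commute with relabeling the nodes.*

*Proof.* For each $k$, we have $\sum_{l\ne k}|\zeta|/|x_k-x_l|\le1/2$. Hence any product of factors $1\pm\zeta/(x_k-x_l)$ over distinct $l\ne k$ lies in $[1/2,2]$.

Let $P$ be monic with simple roots among the nodes, let $Q$ be a real polynomial, and put

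$$
H_0(z)=\frac{-\zeta Q(z)^2}{P(z)P(z-\zeta)}.
$$

At a root $x_k$ of $P$, the residue of $H_0$ is $\{Q(x_k)/P'(x_k)\}^2$ divided by one of the above products. At $x_k+\zeta$, it is $-\{Q(x_k+\zeta)/P'(x_k)\}^2$ divided by such a product. The residues are therefore nonnegative at the original nodes and nonpositive at the shifted nodes.

If a rational function with simple poles is $O(z^{-j-2})$ at infinity, its residues form a signed measure annihilating all polynomials of degree at most $j$. Taking $P=\prod_k(z-x_k)$ and $Q=1$, and normalizing the positive and negative parts, proves part 1.

For part 2, let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials for counting measure on the nodes. The matrix $O=(p_j(x_k))_{k,j}$ is orthogonal. The matrix $J=O^\top\operatorname{diag}(x_k)O$ is tridiagonal, with entries bounded by $R$. Define

$$
f_j=\frac{(j-N+1+b)_+}{b},\qquad\Phi=O\operatorname{diag}(f_j)O^\top.
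$$

Then $0\le\Phi_{ii}\le1$, $\operatorname{tr}\Phi\ge b/2$, and

$$
\sum_{i,k}\Phi_{ki}^2(x_k-x_i)^2=\|J\operatorname{diag}(f_j)-\operatorname{diag}(f_j)J\|_F^2\le\frac{2R^2}{b}.
$$

Call $i$ good if

$$
\Phi_{ii}\ge\frac{b}{4N}\quad\text{and}\quad\sum_k\Phi_{ki}^2(x_k-x_i)^2\le\frac{16R^2}{b^2}.
$$

At least $b/4$ indices satisfy the first inequality, and at most $b/8$ violate the second.

Fix a good $i$ and set $P=\prod_{k\ne i}(z-x_k)$. Column $i$ of $\Phi$ annihilates polynomials of degree at most $N-1-b$. Hence

$$
\sum_k\frac{\Phi_{ki}}{z-x_k}=\frac{Q(z)}{(z-x_i)P(z)},\qquad\deg Q\le b-1.
$$

Comparing residues gives $Q(x_i)/P(x_i)=\Phi_{ii}$ and $Q(x_k)/P'(x_k)=\Phi_{ki}(x_k-x_i)$ for $k\ne i$. With this $P$ and $Q$, consider

$$
H(z)=H_0(z)\Big\{1-\frac{h\operatorname{sgn}\zeta}{4(z-x_i)}\Big\}.
$$

The factor in braces lies in $[1/2,3/2]$ at every pole of $H_0$, so the signs of those residues are preserved. The residues at the $x_k$ with $k\ne i$ sum to at most $48R^2/b^2$. The new residue at $x_i$ is

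$$
\frac{|\zeta|h}{4}\frac{Q(x_i)^2}{P(x_i)P(x_i-\zeta)}\ge\frac{|\zeta|h\Phi_{ii}^2}{8}\ge\frac{|\zeta|hb^2}{128N^2}.
$$

Finally, $H(z)=O(z^{-2(N-b)})$. Normalizing its positive and negative residues proves part 2. ∎

### S5 | Proof of Theorem 2

Take $\xi=0$, number the omics features from $0$, and let $e_j$ denote the coordinate vectors. Both permitted feature densities are at most $1/2$ everywhere and at least $1/5$ on $[-1,1]$.

**Part 1.** Let $K$ be large, and put

$$
\ell=\log K,\quad b=\lceil K/\ell\rceil,\quad M=K-b,\quad h=\frac1{K\ell^3},\quad\eta_0=\frac{h}{8\ell^2}.
$$

Both models contain the $b$ *common* vectors $a(e_0-e_j)$, for $M-b<j\le M$. Their other vectors are

$$
P_1:\ a(e_0+e_k),\ 1\le k\le M;\qquad P_0:\ a\{(1+\eta_0)e_0+e_k\},\ 1\le k<M.
$$

Both sets are admissible and use exactly the features $0,\dots,M$. After subtracting $aZ_0$ and dividing by $a$, the displayed vectors have conditional means $Z_k$ and $Z_k+\zeta$, where $\zeta=\eta_0Z_0$.

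Call $k\in\{1,\dots,M\}$ *isolated* if $Z_k$ is at least $h$ from all the other $Z_1,\dots,Z_M$. Let $\mathcal G$ be the event that $Z_0\ne0$, that $\max_{0\le k\le M}|Z_k|\le\ell$, and that at most $K/\ell$ indices are not isolated. The expected number of nonisolated indices is at most $K^2h$. Markov's inequality and the feature tails give

$$
\Pr(\mathcal G)\ge1-2/\ell^2\ge M/K.
$$

On $\mathcal G$, Lemma 4 applies to the isolated nodes with $R=\ell$. Let $\mathcal H\subset\mathcal G$ be the event that, in addition, $|Z_0|\ge1$ and $M$ is isolated and good. Exchangeability gives

$$
\Pr(\mathcal H)\ge\Pr(\mathcal G,\ |Z_0|\ge1)\,\frac{b}{8M}\ge\frac c\ell.
$$

On $\mathcal H$, Lemma 4(2) supplies a pair of measures whose first member gives $Z_M$ mass at least $c\ell^{-14}$. On all of $\mathcal G$, Lemma 4(1), applied to the isolated indices other than $M$, supplies a pair that does not use $M$. Mix these two pairs with respective weights $t\mathbb 1_{\mathcal H}$ and $1-t\mathbb 1_{\mathcal H}$, where $t\in[0,1]$. Call the result $(\mu,\mu')$. Its moments of order less than $D=\lfloor2K-7K/\ell\rfloor$ agree.

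Assign the labels as follows. On $\mathcal G$, with probability $M/\{K\Pr(\mathcal G)\}$, use $\mu$ under $P_1$ and $\mu'$ under $P_0$. In every other case, choose a common vector uniformly.

The probability of label $M$ under $P_1$ is linear in $t$. It is zero at $t=0$ and at least $c\ell^{-15}>1/K$ at $t=1$. Choose $t$ to make it $1/K$. By symmetry among $1,\dots,M-1$, all probabilities under $P_1$ now equal $1/K$. Under $P_0$, they equal $1/K$ or $M/\{K(M-1)\}$.

The conditional means governed by $\mu$ and $\mu'$ lie in an interval of length $4a\ell$. Lemma 3 and convexity give

$$
\chi^2(P_1,P_0)\le4(208a^2\ell^2/D)^D=\exp\{-(2-o(1))K\log(K/a^2)\}.
$$

The last step uses $\log(K/a^2)\ge2\kappa\ell$. Hence $T\chi^2(P_1,P_0)\to0$.

**Part 2.** Let $m=\lfloor c'\min\{K,(K^2/a)^{2/3}\}\rfloor\to\infty$, where $c'$ is a small absolute constant. Put $J=\lfloor(K-1)/(2m)\rfloor$, so that $J\ge\max\{2,K/(4m)\}$. Both models contain

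$$
a(e_0+ie_j),\qquad1\le j\le J,\quad1\le|i|\le m.
$$

Complete this to $K-1$ vectors by continuing along the line $j=1$ with $i=m+1,m+2,\dots$. The model $P_1$ also contains $ae_0$. Both sets are admissible and use the same features.

The weights come from a smoothed version of a maximally flat filter.[20] With $v=\sin^2(\omega/2)$, define

$$
S(\omega)=\sum_{k=0}^m\Big(\frac{2k}{m}-1\Big)_+\binom mkv^k(1-v)^{m-k}=\sum_{|i|\le m}c_ie^{\mathrm i\,i\omega}.
$$

This is the Bernstein polynomial of the convex, $2$-Lipschitz function $(2v-1)_+$. Therefore $(-\cos\omega)_+\le S\le1$ and $|S'|\le1$. The coefficients are real, with $1/\pi\le c_0\le1$ and $|c_i|\le c_0$. Parseval's identity for $S'$ and the Cauchy–Schwarz inequality give $\sum_i|c_i|\le3$.

Since $S(\omega)=O(\omega^{m+1})$ at zero, $\sum_ic_ii^k=0$ for $0\le k\le m$. Thus the positive and negative parts of $(c_i)$ have a common mass $w_0\le3/2$. Their normalizations $\mu,\mu'$ match moments through order $m$.

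Let $t_0=1/(20a\sqrt m)$, let $j^*$ minimize $|Z_j|$ over $1\le j\le J$, and put $\mathcal E=\{|Z_{j^*}|\le t_0\}$. Then

$$
\Pr(\mathcal E)\ge\tfrac12\min\{1,\ 0.4J\min(t_0,1)\},\qquad Jt_0\ge\frac{1}{80c'^{3/2}K}.
$$

For small $c'$ and large $K$, this gives $\Pr(\mathcal E)\ge5/K\ge w_0/(c_0K)$.

On $\mathcal E$, with probability $w_0/\{c_0K\Pr(\mathcal E)\}$, choose the vector $a(e_0+ie_{j^*})$. Here $i$ is drawn from $\mu$ under $P_1$ and from $\mu'$ under $P_0$. This step gives $ae_0$ probability $1/K$ under $P_1$ and zero under $P_0$. It gives each other vector probability at most $1/(JK)\le1/(2K)$ under either model.

In all remaining cases, draw from one fixed distribution on the $K-1$ shared vectors. Choose this distribution so that all probabilities under $P_1$ equal $1/K$. The probabilities under $P_0$ then lie in $[1/(2K),3/(2K)]$.

Where the two labeling rules differ, the conditional means lie in an interval of length $2mat_0=\sqrt m/10$. Lemma 3 and convexity give

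$$
\chi^2(P_1,P_0)\le4(0.13)^m\le4e^{-2m}.
$$

With $c=c'/2$, we have $T\le e^m$ for large $K$, so $T\chi^2(P_1,P_0)\to0$. ∎

### S6 | Proofs of the corollaries

An estimator of the number of sub-subgroups gives a test between $P_1$ and $P_0$. It cannot be correct with probability $3/4$ under both if their $T$-fold products are at total variation distance less than $1/2$. All the lower bounds therefore follow from Theorem 2. When $K_1>1$, place the two laws in one rough subgroup and use identical laws in the others.

For the upper bounds in Corollary 1, apply Theorem 1 with $\eta=1/4$. Here $\Lambda\le C\log\{pK\max(a,1/a)\}$ and $\delta^{-2}\le\max\{1,16/a^2\}$. In part 1, the logarithms of these factors and of $q+s$ are $o(K\log(K/a^2))$. Since $\log(K/a^2)\ge2\kappa\log K$, taking the small constants in Theorems 1 and 2 arbitrarily close to zero gives the leading constant $2$. Parts 2 and 3 follow from the second formula for $\Psi$, because $(K^2/a)^{2/3}=\log K$ at $a=K^2/(\log K)^{3/2}$.

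For the upper bound in Corollary 2(1), we may increase $K$ to $\lfloor(\frac12-\kappa)\log T/\log\log T\rfloor$, since this enlarges the model class. Then $e^\Psi\le T^{1-\kappa}$ for large $T$. Take $\delta=T^{-\kappa/4}$ and $\eta=1/T$.

In Corollary 2(2), $K\ge(\log T)^{1+\kappa}$ implies $a\ge K^{1/2+\kappa'}$ for some $\kappa'>0$ and all large $T$. Hence

$$
\Psi\le C(A_0^{-2/3}+c)\log T\le\tfrac12\log T
$$

for large $A_0$ and small $c$. Take $\delta=T^{-1/8}$ and $\eta=1/T$. ∎

### S7 | Proof of Theorem 3

**Part 1.** We use the Fourier transform of a residual, as do Chen et al.[10] Put $\omega^2=2\log(8K)/\delta^2$. Independence gives

$$
f(\theta):=e^{\omega^2/2}\,\mathrm E\cos\{\omega(Y-\theta^\top W)\}=\sum_k\Pr(L=k)\,e^{-\omega^2\|\theta-\theta_k\|_2^2/2}.
$$

Thus $f\ge3/(8K)$ within $1/(2\omega)$ of any $\theta_k$, while $f\le1/(8K)$ at distance at least $\delta$ from all of them.

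Take a $1/(2\omega)$-net of the sparse vectors of norm at most $B$, of size at most $p^s(1+4B\omega)^{q+s}$. The summands estimating $f$ are bounded by $(8K)^{1/\delta^2}$. By Hoeffding's inequality, the stated sample size makes every estimation error on the net smaller than $1/(8K)$, in all rough subgroups, with probability at least $1-\eta$.

Keep the net points whose estimate exceeds $1/(4K)$. Every $\theta_k$ has a retained point at distance less than $\delta$, and every retained point is at distance less than $\delta$ from some $\theta_k$. Since $\delta\le d/4$, two retained points correspond to the same $\theta_k$ exactly when they are less than $d/2$ apart. Output one point from each resulting cluster.

**Part 2.** Here $a=1$. Take $\xi=0$ and give both models the vectors $e_0+e_k$, for $1\le k<K$. The model $P_1$ also has $e_0$, and its labels are uniform and independent of $W$.

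Divide $[-1,1]$ into $\lceil\sqrt K\rceil$ equal intervals. Let $\mathcal G$ be the event that each contains at least $\sqrt K/10$ of $Z_1,\dots,Z_{K-1}$. For large $K$, Chernoff's inequality gives $\Pr(\mathcal G^c)\le e^{-c_1\sqrt K}$.

Let $D=\lfloor\sqrt K/36\rfloor$, and let $f$ be a nonzero polynomial of degree at most $D$. Put $g(x)=f(x)(1-x^2)^D$ and $G=\max_{[-1,1]}|g|$. Chebyshev's growth bound gives

$$
\max_{[-1,1]}|f|\le4^D\max_{[-1/2,1/2]}|f|\le(16/3)^DG.
$$

Any maximizer $x^*$ of $|g|$ therefore satisfies $1-x^{*2}\ge3/16$. On the interval containing it, $1-x^2\ge1/9$ for large $K$. Bernstein's inequality $|g'(x)|\le3DG/\sqrt{1-x^2}$ then shows that $|g|\ge G/2$ throughout that interval. Consequently, on $\mathcal G$,

$$
|f(0)|\le G\le\frac{20}{\sqrt K}\sum_{k:\,|Z_k|\le1}|f(Z_k)|.
$$

By the Hahn–Banach theorem, there are numbers $c_k$ with $|c_k|\le20/\sqrt K$, vanishing when $|Z_k|>1$, such that $f(0)=\sum_kc_kf(Z_k)$ for all these polynomials. Choose the solution of least Euclidean norm, so that it is measurable in $Z$. Taking $f=1$ gives $\sum_kc_k=1$. Off $\mathcal G$, put $c_k=1/(K-1)$.

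Under $P_0$, set $\Pr(L=k\mid W)=(1+c_k)/K$. These probabilities satisfy the stated bounds. On $\mathcal G$, after subtracting $Z_0$, the two mixing distributions coincide outside $[-1,1]$. Their restrictions to $[-1,1]$ match moments through order $D$. Lemma 3 and convexity bound the conditional divergence by $4(52/D)^D$. Hence

$$
\operatorname{TV}(P_1^{\otimes T},P_0^{\otimes T})\le T\{e^{-c_1\sqrt K}+(52/D)^{D/2}\},
$$

which tends to zero for $T\le e^{c\sqrt K}$ with $c<c_1$. ∎
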